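# Sequential testing of *n*-out-of-*n* systems: A smoothed analysis of precedence theorems and dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The components of an $n$-out-of-$n$ system are tested one at a time, subject to precedence constraints, until one fails or all have passed. Minimizing the expected cost is strongly NP-hard, and the standard dynamic program (DP) can have exponentially many states. We show that a slight perturbation of the costs makes almost all of these states unnecessary. Suppose that every test fails with probability at least $\delta$, and that the costs are independent, with unimodal densities on $[0,1]$ bounded by $\phi$. The precedence graph and the probabilities are otherwise arbitrary. We give a precedence theorem under which the DP remains exact and visits at most $2(n+1)$ states in expectation. Its expected running time is $(n\phi/\delta)^{O(\log(2\Delta)/\delta)}$, where $\Delta$ bounds the number of immediate successors of a test. For fixed $\delta$ and $\Delta$ this is polynomial, although the worst case is already NP-hard for $\delta=4/5$ and $\Delta=2$. For fixed $\delta$ it is quasi-polynomial on every graph. The polynomial bound does not extend to all graphs unless Clique has a randomized fixed-parameter algorithm, and the dependence on $1/\delta$ cannot be polynomial unless NP = ZPP.

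**Keywords:** sequencing, system testing, precedence theorems, dynamic programming, smoothed analysis.

## 1 Introduction and related work

Before an aircraft returns to service, its control unit must pass a list of checks. One failed check grounds the aircraft, and some checks can only be run after others. The cheapest order depends on the costs and on the failure probabilities, which are rarely known to many digits. Is finding that order difficult for all data near a given instance, or only for exceptional data?

An $n$-out-of-$n$ (or serial) system works exactly when all its components do. Without precedence constraints, it is optimal to sort the tests by cost over failure probability [14]. Polynomial algorithms are also known for rooted forests [6], series-parallel graphs [15], and orders built by substitution from orders of bounded width [19]. The general problem is strongly NP-hard [8]. The exact methods proposed for it are based on dynamic programming, enumeration and integer programming [1, 17, 23]; see Ünlüyurt [22] for a survey. None of them has a guarantee better than exponential. For several related ordering problems, a time of $2^{n/(\log n)^{1/2-o(1)}}$ has recently been obtained [21].

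Our starting point is the work of Rostami, Creemers, Wei and Leus [17]. They derive *precedence theorems*, which discard decisions that an optimal sequence can avoid, and apply them before running a DP. On instances with random costs and probabilities, these theorems help more than the improvements to the DP itself. The experiments raise two questions. How much of the state space can a precedence theorem remove when the data are random? And is the problem then still hard?

We study these questions in the smoothed model of Spielman and Teng [20], in which an adversary chooses the instance and the numbers are then perturbed. General results in this model point towards hardness. Beier and Vöcking [3] show that a binary problem with a linear objective has polynomial smoothed complexity only if it has a randomized pseudo-polynomial algorithm (see also [16]). Strongly NP-hard problems of that kind therefore stay hard. The testing objective is linear in the costs, but its coefficients are products of probabilities, so their theorem does not apply. Smoothed bounds for discounted games [2, 11] are polynomial in the size of a graph whose arcs are perturbed separately. Here the state graph has exponential size and there are only $n$ random costs. We are not aware of an earlier smoothed or average-case bound for the testing problem.

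We obtain the following results.

1. Let all failure probabilities be at least $\delta$, and let the costs be independent and $\phi$-smooth (see Section 2). Then an exact DP visits at most $2(n+1)$ states in expectation and takes expected time $(n\phi/\delta)^{O(\log(2\Delta)/\delta)}$ (Theorem 3). For fixed $\delta$ and $\Delta$, perturbations of inverse-polynomial size thus make a strongly NP-hard problem solvable in expected polynomial time.
2. On graphs of bounded degree, the bound $\delta$ is not needed if the success probabilities are also random, independent and of bounded density (Theorem 4).
3. For fixed positive costs and random success probabilities, similar bounds hold with high probability (Theorem 5).
4. The worst case is NP-hard for constant $\delta$ and $\Delta$. Under the complexity assumptions named in the abstract, neither parameter can be dropped from the polynomial bound (Theorems 6–8).

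Several ingredients have precedents. Lemma 2 adds an error bound to the decomposition theorem for discounted sequencing [7, 18]. Discarding decisions by means of bounds on a value function goes back to MacQueen [12]. Bounding a sum of probabilities by translating disjoint cones is a technique of Dadush and Hähnle [4], and translated cones also appear in [5]. The step that connects these ideas is Lemma 5. It shows that a sequence whose decisions are all nearly optimal becomes exactly optimal after a small, explicit change of the costs.

Section 2 introduces the model, and Section 3 proves the precedence theorem. The DP is analyzed for random costs in Section 4 and for random probabilities in Section 5. Section 6 contains the hardness results, and Section 7 lists what remains open.

## 2 Problem statement

There is a set $N$ of $n\ge2$ tests. Test $j$ has cost $c_j\in[0,1]$, success probability $p_j\in[0,1)$ and failure probability $q_j=1-p_j$. Outcomes are independent. The precedence constraints form a partial order $E$ on $N$, and the *precedence graph* has an arc from each test to each of its immediate successors.

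Every test has at most $\Delta\ge1$ immediate successors. The *degree* of a test counts both its immediate predecessors and its immediate successors. A set of tests is *connected* if it induces a connected subgraph when directions are ignored.

For a sequence $B=(b_1,\dots,b_k)$ of distinct tests, let
$$C(B)=\sum_{t=1}^k c_{b_t}\prod_{s<t}p_{b_s},\qquad P(B)=\prod_{t=1}^k p_{b_t}. \tag{2.1}$$
Concatenation satisfies $C(BB')=C(B)+P(B)C(B')$. We identify a sequence with its set of tests when the order is irrelevant, and write $C^y$ for (2.1) with a vector $y\in\mathbb R^n$ in place of $c$.

As in [17], a *state* is a set $Y\subseteq N$ of remaining tests that is closed under successors, and $\xi(Y)$ is the set of tests in $Y$ without a predecessor in $Y$. A nonempty sequence $B$ is *initial* in $Y$ if $b_t\in\xi(Y\setminus\{b_1,\dots,b_{t-1}\})$ for all $t$. It is *complete* for $Y$ if it also contains all of $Y$. When no state is named, we mean $N$.

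The minimum cost $G(Y)$ of a complete sequence for $Y$ lies in $[0,n]$ and satisfies
$$G(Y)=\min_{j\in\xi(Y)}\{c_j+p_jG(Y\setminus\{j\})\},\qquad G(\emptyset)=0. \tag{2.2}$$
The problem is to find a complete sequence of cost $G(N)$.

The *regret* of decision $j\in\xi(Y)$ is $R(Y,j)=c_j+p_jG(Y\setminus\{j\})-G(Y)\ge0$. If $L=(l_1,\dots,l_k)$ is complete for $Y$ and takes decision $l_t$ in state $Y_t$, then telescoping gives
$$C(L)-G(Y)=\sum_{t=1}^k R(Y_t,l_t)\prod_{s<t}p_{l_s}. \tag{2.3}$$
A complete sequence is *$\rho$-tight* if all its decisions have regret at most $\rho$. We write $T(\rho)$ for the number of $\rho$-tight sequences. Regrets are not discounted, so tightness restricts late decisions as much as early ones.

**Example:** Take four tests with arcs $(1,3)$, $(2,3)$ and $(2,4)$, costs $(0.6,\,0.8,\,0,\,0.2)$, and all $p_j=1/2$. The optimal sequence is $(1,2,3,4)$, with cost $1.025$. The sequences $(2,4,1,3)$ and $(1,2,4,3)$ both cost $1.05$. The former is $0.025$-tight, whereas the third decision of the latter has regret $0.1$. □

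A random variable with density $f$ is *$\phi$-smooth*, for $\phi\ge1$, if
$$\int\big(f(y-s)-f(y)\big)^+\,dy\le\phi s\qquad\text{for all }s\ge0. \tag{2.4}$$
Every unimodal density bounded by $\phi$ satisfies (2.4), because its total variation is at most $2\phi$. For instance, an adversary may choose for each test an interval of length $1/\phi$ in $[0,1]$, from which the cost is drawn uniformly.

Running times count arithmetic operations and comparisons. On rational data, all numbers that we compute have polynomial length.

## 3 Precedence theorems

The *ratio* of a nonempty sequence is $r(B)=C(B)/(1-P(B))$. Let $\gamma(Y)$ be the smallest ratio of an initial sequence in $Y$. For $\theta\in\mathbb R$, define
$$C_\theta(B)=C(B)-\theta(1-P(B)).$$
This equals (2.1) with costs $c_j-\theta q_j$, so it obeys the same concatenation rule.

For a sequence $L$ and a set $A$, let $L|A$ be the subsequence formed by the tests in $A$, and let $a_1,a_2,\dots$ be the terms of the sum $C_\theta(L|A)$. These tests contribute $\sum_t w_ta_t$ to $C_\theta(L)$. Here $w_t$ is the joint success probability of the tests outside $A$ that come before the $t$-th test of $L|A$. The weights $w_t$ are non-increasing and lie in $[P(L\setminus A),1]$.

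**Lemma 1.** *Let $w_1\ge\dots\ge w_k\ge0$ and $h\ge0$. If all partial sums of $a_1,\dots,a_k$ are at least $-h$, then $\sum_t w_ta_t\ge-w_1h$. If all partial sums are positive and $w_1>0$, then $\sum_t w_ta_t>0$.*

**Proof:** With $w_{k+1}=0$, we have $\sum_t w_ta_t=\sum_t(w_t-w_{t+1})(a_1+\dots+a_t)$. □

The next lemma bounds the loss from starting with a sequence whose ratio is not quite minimal.

**Lemma 2.** *Let $B$ be initial in $Y$, let $\gamma=\gamma(Y)$, and let $h=C_\gamma(B)\ge0$. Then*
$$C(B)+P(B)G(Y\setminus B)-G(Y)\le\min\Big\{\frac h{P(B)},\ h+nP(B)\Big\},$$
*where the first term is omitted if $P(B)=0$. In particular, if $r(B)=\gamma$, then the first test of $B$ has zero regret in $Y$.*

**Proof:** Let $L$ be optimal for $Y$. Then
$$G(Y)=C(L)\ge\gamma(1-P(Y))\ge\gamma(1-P(B))=C(B)-h.$$
Since $G(Y\setminus B)\le n$, the second bound follows.

Now suppose that $P(B)>0$, and put $L'=L|(Y\setminus B)$. Every nonempty prefix of $L|B$ is initial in $Y$, so it has $C_\gamma\ge0$. By Lemma 1, the tests of $B$ make a nonnegative contribution to $C_\gamma(L)$.

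For every prefix $Q$ of $L'$, the sequence $BQ$ is initial in $Y$, which gives $C_\gamma(Q)\ge-h/P(B)$. The weights of the tests of $L'$ lie in $[P(B),1]$. Subtract $P(B)$ from each weight and apply Lemma 1 to obtain
$$C_\gamma(L)\ge P(B)C_\gamma(L')-(1-P(B))\frac h{P(B)}.$$
The sequences $BL'$ and $L$ contain the same tests, so
$$C(BL')-C(L)=h+P(B)C_\gamma(L')-C_\gamma(L)\le\frac h{P(B)}.$$
As $G(Y\setminus B)\le C(L')$, this proves the first bound.

If $h=0$, the minimum is zero. The last claim then follows from $c_{b_1}+p_{b_1}G(Y\setminus\{b_1\})\le C(B)+P(B)G(Y\setminus B)$. □

**Lemma 3.** *Every initial sequence $B$ in $Y$ has a connected subsequence $B^\circ$ that is initial in $Y$ and satisfies $r(B^\circ)\le r(B)$.*

**Proof:** Put $\theta=r(B)$. Among the subsequences of $B$ that are initial in $Y$ and have $C_\theta\le0$, let $B^\circ$ be a shortest one. Suppose that it is disconnected, and let $A$ be any of its components.

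If $i\in Y$ is a predecessor of $j\in A$, then a directed path from $i$ to $j$ lies entirely in $B^\circ$, so $i\in A$. Hence every nonempty prefix of $B^\circ|A$ is initial in $Y$. Such a prefix is shorter than $B^\circ$ and therefore has $C_\theta>0$.

By Lemma 1, each component makes a nonnegative contribution to $C_\theta(B^\circ)$. The component containing the first test has $w_1=1$, so its contribution is positive. This contradicts $C_\theta(B^\circ)\le0$. □

**Lemma 4.** *The connected initial sets of at most $K$ tests in a state $Y$ number at most $n(e\Delta)^K$. If all degrees are at most $D$, then the connected subsets of $N$ with at most $K$ tests number at most $n(eD)^K$. Each family can be listed in time $n^{O(1)}$ times its bound.*

**Proof:** Explore a connected initial set $S$ by breadth-first search from one of its tests. When test $i$ is processed, its immediate predecessors in $Y$ all belong to $S$ and can be added without further information. Use $\Delta$ bits to record which immediate successors of $i$ are newly discovered members of $S$.

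Thus $S$ is determined by its root and a string of $\Delta K$ bits with at most $K$ ones. There are $\sum_{i\le K}\binom{\Delta K}{i}\le(e\Delta)^K$ such strings, and we can decode each of them. For the second family, use $D$ bits per test to record all newly discovered neighbors. □

Fix an accuracy $\varepsilon\in(0,1]$ and put $\alpha=\varepsilon/(2n^2)$. An integer $K\ge1$ is a *horizon* if $P(S\setminus\{j\})\le\alpha^2$ for every connected set $S$ of $K+1$ tests and every $j\in S$. The inequality then holds for larger connected sets too, since each contains a connected set of $K+1$ tests. If all $q_j\ge\delta$, then
$$K=\big\lceil 2\delta^{-1}\ln(1/\alpha)\big\rceil \tag{3.5}$$
is a horizon.

Given a horizon $K$, we define an estimate $H$ of $G$. Set $H(\emptyset)=0$. For $Y\ne\emptyset$, choose $B$ of minimum ratio among the connected initial sequences in $Y$ of length at most $K$, with ties broken by a fixed rule. Then set
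$$H(Y)=C(B)+P(B)H(Y\setminus B).$$

**Proposition 1.** *For every state $Y$ we have $G(Y)\le H(Y)\le G(Y)+\varepsilon$, and $H(Y)$ can be computed in time $n^{O(1)}(2e\Delta)^K$.*

**Proof:** For each set listed in Lemma 4, recursion (2.2) finds the cheapest order in time $n^{O(1)}2^K$. This order also has the smallest ratio among the orders of that set. At most $n$ sequences $B$ have to be chosen, which gives the time bound. Also, $H(Y)$ is the cost of a complete sequence for $Y$, so $H(Y)\ge G(Y)$.

Let $B^*$ attain $\gamma=\gamma(Y)$. Let $B'$ be its shortest prefix with $P(B')\le\alpha^2$, or $B^*$ itself if there is no such prefix. Either $B'=B^*$, or $C(B')\le C(B^*)\le\gamma$ and
$$r(B')-\gamma\le C(B')\Big(\frac1{1-\alpha^2}-1\Big)\le2n\alpha^2.$$
In both cases $r(B')\le\gamma+2n\alpha^2$.

Without its last test, $B'$ has success probability greater than $\alpha^2$. By the definition of a horizon, the connected subsequence of $B'$ given by Lemma 3 therefore has at most $K$ tests. The chosen sequence $B$ thus has $r(B)\le\gamma+2n\alpha^2$, and so $h=C_\gamma(B)\le2n\alpha^2$.

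If $P(B)\ge\alpha$, the first bound in Lemma 2 is at most $2n\alpha$. Otherwise, the second is at most $2n\alpha^2+n\alpha\le2n\alpha$. It follows that
$$H(Y)-G(Y)\le2n\alpha+P(B)\big(H(Y\setminus B)-G(Y\setminus B)\big).$$
Induction gives $H(Y)-G(Y)\le2n^2\alpha=\varepsilon$. □

We say that $j\in\xi(Y)$ is *retained* in $Y$ if
$$c_j+p_jH(Y\setminus\{j\})\le H(Y)+\varepsilon. \tag{3.6}$$

**Theorem 1.** *Every decision with zero regret is retained, and every retained decision has regret at most $2\varepsilon$. In particular, if only one test is retained in $Y$, then it comes first in every optimal sequence for $Y$.*

**Proof:** If $R(Y,j)=0$, the left side of (3.6) is at most $G(Y)+\varepsilon\le H(Y)+\varepsilon$. If (3.6) holds, then $c_j+p_jG(Y\setminus\{j\})\le H(Y)+\varepsilon\le G(Y)+2\varepsilon$. □

## 4 DP algorithm

### 4.1 DP recursion

**Algorithm 1.** *Input:* an instance, an accuracy $\varepsilon$ and a horizon $K$.

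1. Starting from $N$, generate all states that can be reached by retained decisions.
2. Evaluate (2.2) on these states in order of increasing size, minimizing over retained decisions only.
3. Return a sequence that attains the value at $N$.

By Theorem 1, every nonempty state retains an optimal decision. The output is therefore optimal for every input.

Each generated state lies on a complete sequence of retained decisions, and such a sequence is $2\varepsilon$-tight. Hence there are at most $(n+1)T(2\varepsilon)$ states. By Proposition 1, the running time is at most
$$n^{O(1)}\,(2e\Delta)^K\,T(2\varepsilon). \tag{4.7}$$
In the worst case, $T(2\varepsilon)$ can be as large as $n!$. We now bound its expectation.

### 4.2 The number of tight sequences

Fix $\delta>0$ and let $X=\{j:q_j<\delta\}$. This set is empty in Theorem 3, but will be needed in Section 5. Two complete sequences are *similar* if every test of $X$ has the same position in both. There are at most $n^{|X|}$ similarity classes.

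For a complete sequence $L=(l_1,\dots,l_n)$, let $Z_L$ be the set of vectors $y\in\mathbb R^n$ with the following property. Whenever $L'\ne L$ is similar to $L$ and first differs from it at position $t$,
$$C^y(l_t,\dots,l_n)<C^y(l'_t,\dots,l'_n). \tag{4.8}$$
The sets $Z_L$ do not depend on $c$. Within one similarity class they are pairwise disjoint, because $L$ and $L'$ impose opposite inequalities.

For $\lambda>0$, define the vector $d^L$ by
$$d^L_{l_t}=\lambda\,t\,q_{l_t},\qquad t=1,\dots,n.$$

**Lemma 5.** *If $L$ is $\rho$-tight for the costs $c$ and $\lambda\delta^2>n\rho$, then $c+d^L\in Z_L$.*

**Proof:** Take $L'$ and $t$ as in (4.8), and put $j=l_t$ and $k=l'_t$. Since the sequences are similar and $j\ne k$, neither test belongs to $X$. The suffixes $Q=(l_t,\dots,l_n)$ and $Q'=(l'_t,\dots,l'_n)$ are complete for the same state $Y$. By (2.3),
$$C^c(Q')\ge G(Y)\ge C^c(Q)-n\rho. \tag{4.9}$$

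Write $d=d^L$, and let $F$ be the random set of tests in $Y$ that would fail if performed. In any order of $Y$, test $i$ is the first member of $F$ with probability $q_i$ times the joint success probability of the earlier tests. Consequently, $C^d$ of that order equals $\lambda$ times the expected position *in $L$* of its first member of $F$. This position is counted as zero when $F$ is empty.

For every $F$, the order $Q$ selects the smallest such position. If $j,k\in F$, then $Q$ selects position $t$, while $Q'$ selects a position of at least $t+1$. Hence
$$C^d(Q')-C^d(Q)\ge\lambda q_jq_k\ge\lambda\delta^2>n\rho.$$
The objective is linear in the cost vector, so adding (4.9) gives (4.8) for $y=c+d$. □

**Example (continued):** Take $L=(2,4,1,3)$ and $\lambda=0.04$. Then $c+d^L=(0.66,\,0.82,\,0.08,\,0.24)$. Under these costs $L$ is optimal, with cost $1.115$, while $(1,2,3,4)$ costs $1.12$. □

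**Theorem 2.** *Fix the precedence graph and the success probabilities, and let the costs be independent and $\phi$-smooth. For all $\rho,\delta>0$,*
$$\mathbb E[T(\rho)]\le n^{|X|}\exp\!\big(2n^3\phi\rho/\delta^2\big).$$

**Proof:** Put $\lambda=2n\rho/\delta^2$. Let $f_j$ be the density of $c_j$, and define
$$g_j(y)=\max_{1\le t\le n}f_j(y-\lambda tq_j).$$
For any numbers $a_1,\dots,a_n$ we have $\max_t a_t\le a_1+\sum_{t<n}(a_{t+1}-a_t)^+$. Together with (2.4), this gives $\int g_j\le1+n\phi\lambda$.

By Lemma 5, every complete sequence $L$ satisfies
$$\Pr[L\text{ is }\rho\text{-tight}]\le\Pr[c+d^L\in Z_L]=\int_{Z_L}\prod_jf_j(y_j-d_j^L)\,dy\le\int_{Z_L}\prod_jg_j(y_j)\,dy.$$
The last integrand does not depend on $L$, and the sets $Z_L$ in a similarity class are disjoint. The sum over a class is therefore at most $(1+n\phi\lambda)^n\le\exp(n^2\phi\lambda)$. Summing over the classes completes the proof. □

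### 4.3 Running time

**Theorem 3.** *Suppose that $q_j\ge\delta$ for all $j$, and that the costs are independent and $\phi$-smooth. Run Algorithm 1 with $\varepsilon=\delta^2/(8n^3\phi)$ and horizon (3.5). It always returns an optimal sequence, generates at most $2(n+1)$ states in expectation, and has expected running time*
$$(n\phi/\delta)^{O(\log(2\Delta)/\delta)}.$$
*The same holds for the instance obtained by rounding all costs down to $\beta$ binary digits, for any $\beta\ge\log_2(2n/\varepsilon)$.*

**Proof:** Here $X=\emptyset$, so Theorem 2 gives $\mathbb E[T(2\varepsilon)]\le e^{1/2}<2$. Since $K=O(\delta^{-1}\log(n\phi/\delta))$, the time bound follows from (4.7).

Rounding lowers each of $c_j+p_jG(Y\setminus\{j\})$ and $G(Y)$ by an amount between $0$ and $n2^{-\beta}\le\varepsilon/2$. A sequence that is $2\varepsilon$-tight after rounding is thus $(5\varepsilon/2)$-tight before rounding. The expected number of such sequences is at most $e^{5/8}<2$. □

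The theorem therefore does not rely on long numbers: $O(\log(n\phi/\delta))$ digits per cost suffice. The number of immediate predecessors is unrestricted. Since we can always take $\Delta\le n$, the time is $n^{O(\log n)}$ on every graph when $\delta$ is fixed and $\phi$ is polynomial in $n$.

The width of $E$ can be used in place of $\Delta$. Suppose that $E$ is partitioned into $w$ chains. An initial set in $Y$ is determined by the number of tests it takes from each chain, so at most $\binom{K+w}{w}\le2^{K+w}$ sets need to be listed in Proposition 1. Under the assumptions of Theorem 3, the expected time becomes $2^w(n\phi/\delta)^{O(1/\delta)}$. For comparison, the full recursion (2.2) can have $(n/w+1)^w$ states.

Lemma 5 also has a deterministic consequence, in the spirit of the certified algorithms of [13].

**Corollary 1.** *Let the costs be arbitrary, let all $q_j\ge\delta$, and let $\eta\in(0,1]$. In time $(n/(\eta\delta))^{O(\log(2\Delta)/\delta)}$ one can find a complete sequence $L$ and costs $c'_j\in[c_j,c_j+\eta]$ for which $L$ is exactly optimal.*

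**Proof:** Take $\varepsilon=\eta\delta^2/(4n^2)$ and horizon (3.5), and build $L$ by choosing any retained test at each step. Lemma 5 applies with $\rho=2\varepsilon$, $\lambda=\eta/n$ and $X=\emptyset$. Take $c'=c+d^L$. □

## 5 Random success probabilities

In this section the $p_j$ are independent, with densities on $[0,1]$ bounded by $\psi\ge1$. Failure probabilities may now be arbitrarily small.

### 5.1 Random costs and probabilities

**Lemma 6.** *Suppose that all degrees are at most $D\ge1$. For a fixed accuracy $\varepsilon$, the smallest horizon $K$ satisfies $\mathbb E[(2eD)^{2K}]\le(n/\varepsilon)^{O(D^3\psi)}$. It can be found in time $n^{O(1)}(eD)^{K+1}$.*

**Proof:** To find $K$, try $1,2,\dots$ in turn, using Lemma 4.

Put $\Lambda=2\ln(1/\alpha)$. Each variable $-\ln p_j$ is nonnegative and has density at most $\psi$. The volume of a simplex therefore shows that $k$ given tests have joint success probability above $\alpha^2$ with probability at most $(\psi\Lambda)^k/k!$. By Lemma 4, for $k\ge1$,
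$$\Pr[K>k]\le n(eD)^{k+1}(k+1)\frac{(\psi\Lambda)^k}{k!}.$$
With $a=(2eD)^2$ and $k+1\le2^k$, we obtain
$$\mathbb E[a^K]\le a+\sum_{k\ge1}a^{k+1}\Pr[K>k]\le a+naeD\exp(2aeD\psi\Lambda).$$
The claim follows because $\Lambda=O(\log(n/\varepsilon))$. □

**Theorem 4.** *Suppose that all degrees are at most $D$. Let the costs be $\phi$-smooth and independent of each other and of the success probabilities. Then an optimal sequence can be found in expected time $(n\phi\psi)^{O(D^3\psi)}$.*

**Proof:** Put $\delta=1/(n^3\psi)$, and run Algorithm 1 with $\varepsilon=\delta^2/(8n^3\phi)$ and the smallest horizon $K$. Given the success probabilities, (4.7) and Theorem 2 bound the expected time by $n^{O(1)}n^{|X|}(2eD)^{K+1}$.

Tests belong to $X$ independently, each with probability at most $\psi\delta$. Hence $\mathbb E[n^{2|X|}]\le(1+n^2\psi\delta)^n\le e$. The Cauchy–Schwarz inequality and Lemma 6 give the result. □

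### 5.2 Fixed costs

For fixed costs we obtain a bound that holds with high probability, rather than in expectation. The proof is an isolation argument in the style of [3], which tracks the slope of the optimal value.

**Theorem 5.** *Let the costs be fixed in $[\kappa,1]$, with $\kappa>0$, and let $\eta\in(0,1/2)$. Put $M=n\psi/(\kappa\eta)$. There is an accuracy $\varepsilon=M^{-O(1)}$ for which Algorithm 1 generates exactly $n+1$ states with probability at least $1-\eta$. Moreover:*

*(a) if all $p_j\le1-\delta$ with probability one, it takes time $M^{O(\log(2\Delta)/\delta)}$ with probability at least $1-\eta$;*

*(b) if all degrees are at most $D$, it takes time $M^{O(D^3\psi)}$ with probability at least $1-2\eta$.*

**Proof:** Define
$$\zeta=\frac\eta{4n\psi},\qquad\mu=\frac{\zeta\kappa}2,\qquad m=1+\frac{2n}\mu\ln\frac n{\kappa\zeta^n},\qquad\rho=\frac{\zeta\mu}{2m}.$$
We show that $T(\rho)=1$ with probability at least $1-\eta$. Taking $\varepsilon=\rho/2$ then gives the number of states. Part (a) follows from (3.5) and (4.7), and part (b) from (4.7), Lemma 6 and Markov's inequality.

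With probability at least $1-\eta/2$, all $p_i$ lie in $[\zeta,1-\zeta]$. Assume that they do. Build $L$ by choosing, in each state, the first test of an initial sequence of minimum ratio, with a fixed rule for ties. By Lemma 2, $L$ is $0$-tight.

Suppose that $T(\rho)>1$. Then there is a state $Y$ in which $L$ chooses a test $j$, while another test $k\in\xi(Y)$ has regret at most $\rho$. Let $L'$ follow $L$ up to $Y$, choose $k$, and continue optimally. If $x$ is the success probability of the common prefix, then $C(L')\le C(L)+x\rho$.

Put $z=p_j$. Write $C(L)=u+vz$ and $C(L')=u'+v'z$, where $u$ and $u'$ are the expected costs up to and including test $j$. Note that $0<v\le xn$.

Some sequence of minimum ratio in $Y$ starts with $j$. If it consists of $j$ alone, then $\gamma(Y)=c_j/(1-z)\ge c_j+z\kappa$. If it is longer, its cost is already at least $c_j+z\kappa$, so the same bound holds.

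Let $B$ be the part of $L'$ that starts with $k$ and ends just before $j$. It is initial in $Y$, so
$$u'-u=x\big(C(B)-(1-P(B))c_j\big)\ge x(1-P(B))(\gamma(Y)-c_j)\ge2xz\mu.$$
Since $\rho\le z\mu$, we get $z(v-v')\ge2xz\mu-x\rho\ge xz\mu$. Thus
$$v'\le v-x\mu. \tag{5.10}$$

Now fix $j$, and fix all $p_i$ with $i\ne j$ in $[\zeta,1-\zeta]$. The cost of each complete sequence is an affine function of $z$. Let $\Phi(z)$ be the minimum of these functions, for $z\in\mathbb R$. It is concave and piecewise linear, and its nonzero slopes lie in $[\kappa\zeta^n,n]$.

Call $z\in[\zeta,1-\zeta]$ *bad* if it is not a breakpoint and the situation above occurs for this $j$. At a bad point, $\Phi'(z)=v>0$. With $s=2\rho/\mu$, inequality (5.10) and $x\ge v/n$ give
$$\Phi(z+s)\le\Phi(z)+x\rho+s(v-x\mu)\le\Phi(z)+sv\Big(1-\frac\mu{2n}\Big).$$
By concavity, all slopes to the right of $z+s$ are at most $(1-\mu/(2n))\Phi'(z)$. A set of bad points with mutual distances greater than $s$ therefore has at most $m$ elements.

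It follows that the bad points are covered by at most $m$ intervals of length $2s$. The probability that $p_j$ is bad is at most $2sm\psi=\eta/(2n)$, and breakpoints have probability zero. A union bound over $j$ completes the proof. □

## 6 Hardness results

We first show that the polynomial case of Theorem 3 is hard without the perturbation. The first two reductions adapt the classical encoding of Clique by vertex jobs and edge jobs [10].

**Theorem 6.** *Finding an optimal sequence is NP-hard even if all $p_j=1/5$, all costs are $0$ or $1$, $\Delta=2$, and all degrees are at most three.*

**Proof:** Take a graph with $\nu$ vertices. For each vertex $v$, create a test of cost $1$, followed by a chain of $\nu$ tests $(v,u)$ of cost $0$, one for each vertex $u$. For each edge $uv$, create a test of cost $0$ with immediate predecessors $(u,v)$ and $(v,u)$.

The cost of a sequence is the number whose digits in base five are its test costs. An optimal sequence thus minimizes this string lexicographically. In particular, it never performs a test of cost $1$ while one of cost $0$ is eligible. Its string has the form
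$$1\,0^{\nu+d_1}\,1\,0^{\nu+d_2}\cdots1\,0^{\nu+d_\nu},$$
where $d_i$ counts the neighbors of the $i$-th tested vertex among the earlier ones.

Every order of the vertices is possible, so an optimal sequence maximizes $(d_1,\dots,d_\nu)$ lexicographically. We always have $d_i\le i-1$. Equality holds for all $i\le k$ exactly when the first $k$ vertices form a clique. An optimal sequence therefore reveals a maximum clique. □

The next two results concern exact algorithms in the Turing model. Such an algorithm receives the random costs rounded down to $\beta$ binary digits, where $\beta\ge\log_2\phi$ is polynomially bounded.

**Theorem 7.** *Suppose that an exact algorithm runs in expected polynomial time on all precedence graphs when all $p_j=1/5$ and the costs are independent, each uniform on $[0,1/2]$ or on $[1/2,1]$. Then a clique of size $k$ in a graph with $\nu$ vertices, if there is one, can be found with probability at least $1/2$ in time $2^{O(k^4)}\nu^{O(1)}$. This holds even if the algorithm only handles tests with at most two predecessors.*

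**Proof:** Put $m=k+\binom k2$, $\tau=5^{-m}/4$ and $M=(2\tau)^{-m}=2^{O(k^4)}$. Replace each vertex by $M$ nonadjacent copies, and each edge by all edges between the corresponding copies. A $k$-clique in the new graph gives one in the original graph. Conversely, a $k$-clique in the original graph gives $M$ disjoint ones in the new graph. Assume that these exist.

Create a test for every vertex of the new graph, with cost uniform on $[1/2,1]$. Create a test for every edge, with cost uniform on $[0,1/2]$, preceded by its two endpoints. Call $1/2$ and $0$ the respective *base costs*.

Consider the following pattern of length $m$: for $i=1,\dots,k$, one vertex test and then $i-1$ edge tests. Let $V$ be the value of (2.1) for this pattern under the base costs. If a complete sequence begins with the pattern, its first $k$ vertices form a clique.

Suppose that a complete sequence first departs from the pattern at position $t\le m$. Whenever the pattern calls for a vertex, no edge test is eligible. The sequence must therefore have a vertex where the pattern has an edge, and its cost is at least
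$$V+\tfrac12\,5^{1-t}-\tfrac12\sum_{s>t}5^{1-s}\ \ge\ V+\tfrac38\,5^{1-m}.$$

For each of the $M$ disjoint cliques, all $m$ tests lie within $\tau$ of their base costs with probability $1/M$. With probability at least $1-1/e$, this happens for some clique. Starting with that clique gives cost at most
$$V+\tfrac54\tau+\tfrac54\,5^{-m}=V+\tfrac5{16}\,5^{1-m}.$$
In this event, every optimal sequence begins with the pattern. Rounding down affects neither bound.

Run the assumed algorithm for ten times its expected-time bound. It reveals a clique with probability at least $1-1/e-1/10>1/2$. □

**Theorem 8.** *Unless NP = ZPP, no exact algorithm has expected time polynomial in $n$, $\phi$ and $1/\delta$ under the assumptions of Theorem 3. This holds even if $\Delta=2$ and all degrees are at most three.*

**Proof:** Minimizing the total weighted completion time on one machine under precedence constraints is strongly NP-hard [9, 10]. Take an instance with polynomially bounded nonnegative integer processing times $a_j$ and weights $w_j$.

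Give each job a preceding chain with one dummy job per incoming arc, and a following chain with one dummy job per outgoing arc. Reattach each arc to its two dummy jobs. All dummy jobs have zero processing time and zero weight. This preserves the scheduling problem and gives the stated degree bounds.

Let $W$ be an integer that is at least the resulting number $n$ of jobs, all $a_j$, all $w_j$, and a sufficiently large constant. Set $q_j=w_jW^{-7}+W^{-14}$, and draw $c_j$ uniformly from
$$\big[\,a_j/(2W),\ a_j/(2W)+W^{-10}\,\big].$$
We can take $\phi=W^{10}$ and $\delta=W^{-14}$.

Since $\sum_jq_j\le2W^{-5}$, test $j$ is reached with probability $1-W^{-7}\sum_{i\text{ before }j}w_i+O(W^{-10})$. For every realization of the costs, rounded or not, a complete sequence $L$ therefore satisfies
$$C(L)=\frac1{2W}\sum_ja_j-\frac1{2W^8}\sum_{i\text{ before }j}w_ia_j+O(W^{-9}),$$
with an absolute implied constant.

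The double sum equals $(\sum_iw_i)(\sum_ja_j)$ minus the total weighted completion time of $L$, which is an integer. For large $W$, every optimal test sequence is thus an optimal schedule. The assumed algorithm would solve the scheduling problem without error in expected polynomial time. □

## 7 Conclusions

When failure probabilities are bounded away from zero and the costs are slightly perturbed, a single precedence theorem reduces the expected size of the DP to at most $2(n+1)$ states, on any precedence graph. Applying the theorem takes polynomial time for bounded out-degree and quasi-polynomial time in general. The result is an exact algorithm with polynomial expected time on a class that is strongly NP-hard in the worst case.

These bounds are asymptotic, and their exponents are large. We report no experiments and make no claim about speed on instances of the sizes solved in [17]. The random model used there is also only partly covered. Theorem 5 applies to its integer costs when they are positive, but not when some are zero. It applies to its low and medium probability intervals on all graphs, and to the interval $[0.8,1]$ only for bounded degree.

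Two questions remain open. Is expected quasi-polynomial time possible on all graphs when the success probabilities are random and can approach one? And is expected polynomial time possible on all graphs when all tests draw their cost and probability from the same distribution? Theorem 7 uses two different cost distributions and does not exclude this.
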